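# The Cost of Memory in the Method of Conjugate Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a larger packet of subgradients can harm the conjugate subgradient method of Nurminskii and Tien. Let the objective be $\mu$-strongly convex with subgradients bounded by $L$ on the initial Lebesgue set, and put $\kappa=L^2/(\mu\varepsilon)$. For large $\kappa$ and packet size $N\ge 25\log_2\kappa$, the worst-case number of iterations needed for accuracy $\varepsilon$, under the best predetermined restart tolerances, has the exact order $\kappa^2\min\{N,\kappa\}$. The worst case is taken over all dimensions and all admissible choices of subgradients. The upper estimate holds for every $N$, so unlimited memory is worse than minimal memory by a factor of order at least $\kappa$. If full restarts are switched off and the packet is aggregated at instants $t_k$ with nondecreasing gaps $O(k^{1/5})$, then convergence on all smooth strongly convex functions is equivalent to $\sum_k 1/t_k=\infty$.

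## 1. INTRODUCTION

We study the problem

$$\min_{x\in E} f(x)=f_\star, \tag{1}$$

where $E$ is a finite-dimensional Euclidean space and $f$ is finite and $\mu$-strongly convex, that is, $f-\mu\|\cdot\|^2/2$ is convex. Differentiability is not assumed. The aim of the paper is to find out how the efficiency of the method of conjugate subgradients depends on the number of subgradients that it stores.

The method goes back to Wolfe [1] and Lemaréchal [2]. It searches along the shortest vector in the convex hull of a packet of subgradients, and discards the packet when this vector becomes small. Nurminskii and Tien [3] limited the packet to $N$ subgradients and one aggregate vector. The limit is meant to save storage and work, and one would expect to pay for it with extra iterations. Yet in the experiment of [3] the size $N=10$ did better than $15$, $20$ and $40$. This suggests a question: can additional memory itself slow the method down, and by how much?

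Earlier work bears on this question from two sides. The first is the analysis of particular methods. The results of [3, 4] on conjugate subgradients establish convergence, and [5] shows that a two-vector variant can converge only to stationary points. They do not compare packet sizes. For proximal bundle methods, the estimates of [6, 7] are the same for full and aggregated bundles.

The second is the study of memory as a resource. The lower bounds of [8, 9] show that a shortage of memory forces additional oracle calls. Closest in spirit to our question is the work of Kuruzov, Dorofeev and Gasnikov [10], who showed that slowly forgetting sums of gradients do not provide acceleration in smooth subspace methods. In their setting, however, a long window of stored gradients is beneficial.

We show that for the method of [3] a long window is harmful. Let $L$ bound the subgradients on the initial Lebesgue set, let $\varepsilon$ be the required accuracy, and put $\kappa=L^2/(\mu\varepsilon)$. With suitable restart tolerances, $O(\kappa^2\min\{N,\kappa\})$ iterations suffice for every $N$ (Section 3). The main result is that, for large $\kappa$ and $N\ge25\log_2\kappa$, no predetermined tolerances improve this order (Section 4). In this range the worst-case cost grows in proportion to the memory until it becomes cubic in $1/\varepsilon$.

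The lower estimate uses high dimension and an unfavorable choice among admissible subgradients. Without full restarts, the harm is already visible on a smooth function of two variables. For smooth problems we find how fast the packet may then grow: the size $(\log k)^a$ after the $k$th aggregation guarantees convergence exactly when $a\le1$ (Section 5).

## 2. METHOD OF CONJUGATE SUBGRADIENTS

The method of [3] is determined by the packet size $N\in\{1,2,\ldots,\infty\}$ and by positive tolerances $\delta_r\to0$ fixed in advance.

**Initialization.** Take $x^0$ and $g^0\in\partial f(x^0)$. Put $G=\{g^0\}$ and $t=r=0$.

*Step 1.* Stop if $g^t=0$. Otherwise find the shortest vector $p^t$ of $\operatorname{co}G$. If $\|p^t\|\le\delta_r$, make a *full update*: put $G=\{g^t\}$, increase $r$ by one, and repeat Step 1.

*Step 2.* Let $x^{t+1}$ minimize $f$ on the line $x^t+\mathbb Rp^t$. Choose any $g^{t+1}\in\partial f(x^{t+1})$ with $\langle g^{t+1},p^t\rangle=0$.

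*Step 3.* If $G$ holds $N$ subgradients, not counting the aggregate vector, make an *aggregation*: put $G=\{p^t\}$. In either case add $g^{t+1}$ to $G$, increase $t$ by one, and go to Step 1.

A *run* is any sequence obeying these rules. Full updates divide it into *cycles*, possibly empty, and aggregations divide a cycle into *blocks*. A point of the search line equals $x^{t+1}$ if and only if it has a subgradient orthogonal to $p^t$.

Let $\mathcal F(L,\mu)$ be the class of problems (1), in all dimensions and with a given $x^0$, whose subgradients have norm at most $L$ on $\{f\le f(x^0)\}$. Denote the solution by $x^\star$, and put $\Delta_t=f(x^t)-f_\star$ and $s_t=\|x^{t+1}-x^t\|$. Strong convexity gives

$$\Delta_t-\Delta_{t+1}\ge\frac{\mu s_t^2}{2},\qquad \frac\mu2\|x^t-x^\star\|^2\le\Delta_t\le\min\Big\{\langle g^t,x^t-x^\star\rangle,\ \frac{L^2}{2\mu}\Big\}. \tag{2}$$

It is convenient to describe a vector $p\ne0$ by $d=p/\|p\|^2$. The optimality condition for the projection then takes the following form.

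**Criterion.** The vector $p$ is the shortest in $\operatorname{co}G$ if and only if

$$\langle g,d\rangle\ge1\quad\text{for all } g\in G \tag{3}$$

and $d$ is a nonnegative combination of vectors $g\in\operatorname{co}G$ with $\langle g,d\rangle=1$. In this case $d$ is the shortest solution of (3).

Indeed, the coefficients of such a combination add up to $\|d\|^2$, so $p\in\operatorname{co}G$. Every solution $d'$ of (3) then satisfies $\langle p,d'\rangle\ge1$.

The next lemma is a form of the classical estimate from [1, 2].

**Lemma 1.** *Let $p,p^+$ be consecutive shortest vectors within a cycle, and let $g\ne0$ be the subgradient added between them. Then $p^+\ne0$, $\langle g,d^+\rangle=1$, and*

$$\|d^+\|^2-\|d\|^2\ge\|d^+-d\|^2\ge\|g\|^{-2}.$$

**Proof.** The functional $\langle\cdot,d\rangle$ vanishes at $g$ and is at least $1$ on the rest of the packet, so $p^+\ne0$. If the constraint of $g$ in (3) were inactive, $d^+$ would be the shortest solution of the remaining constraints. That solution is $d$, which violates the constraint of $g$. Hence $\langle g,d^+-d\rangle=1$, which gives the second inequality. The first follows because $p$ belongs to the new hull, so that $\langle d,d^+-d\rangle\ge0$. ∎

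Consequently, in a cycle that begins at the instant $t'$,

$$\|p^t\|^2\le L^2/(t-t'+1). \tag{4}$$

## 3. UPPER ESTIMATE OF THE NUMBER OF ITERATIONS

We first estimate the progress of one cycle. The proof follows the linearization error of the aggregate vector, a standard quantity in bundle methods [11].

**Lemma 2.** *Let a cycle begin at the instant $t'$ and end at the instant $t$ with the shortest vector $p$. If $\Delta_t>0$ and $\|p\|^2\le\mu\Delta_t/8$, then $m=\min\{N,t-t'\}$ is positive and*

$$\Delta_{t'}-\Delta_t\ge\frac{\mu\Delta_t^2}{32L^2m}.$$

**Proof.** Number the blocks of the cycle by $k=0,\ldots,K$; the last may be incomplete. Let $z_k$ and $y_k$ be the last shortest vector and the last iterate of block $k$, so that $z_K=p$ and $y_K=x^t$. Put $y_{-1}=x^{t'}$, and let $\sigma_k$ be the length of the path from $y_{k-1}$ to $y_k$. This path has at most $m$ steps, so by (2)

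$$\sum_k\sigma_k^2\le 2m(\Delta_{t'}-\Delta_t)/\mu. \tag{5}$$

Write $z_k=(1-\omega_k)z_{k-1}+\omega_ku_k$, where $\omega_k\in[0,1]$, $\omega_0=1$, and $u_k$ is a convex combination of the subgradients of block $k$. For $k\ge1$, the first subgradient $g$ of the block is orthogonal to $z_{k-1}$. Therefore

$$\|z_k\|^2\le\langle g,z_k\rangle=\omega_k\langle g,u_k\rangle\le L^2\omega_k .$$

The resulting bound also holds for $k=0$.

Put $e_k=\Delta_t-\langle z_k,y_k-x^\star\rangle$. By (2), $\langle u_k,y_k-x^\star\rangle\ge\Delta_t-L\sigma_k$. Hence $e_0\le L\sigma_0$ and

$$e_k\le(1-\omega_k)\big(e_{k-1}+L\sqrt{\omega_{k-1}}\,\sigma_k\big)+L\omega_k\sigma_k .$$

Let $\pi_k=\prod_{k<j\le K}(1-\omega_j)$, so that $\sum_k\pi_k\omega_k=1$. Unrolling the recursion and applying the Cauchy–Schwarz inequality to each sum, we get

$$e_K\le L\sum_{k\ge1}\pi_{k-1}\sqrt{\omega_{k-1}}\,\sigma_k+L\sum_{k\ge0}\pi_k\omega_k\sigma_k\le2L\Big(\sum_k\sigma_k^2\Big)^{1/2}.$$

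On the other hand, $e_K\ge\Delta_t-\|p\|\sqrt{2\Delta_t/\mu}\ge\Delta_t/2$. It remains to use (5). ∎

**Theorem 1.** *Let $1\le N\le\infty$ and*

$$\delta_r=L/\sqrt{\nu_r},\qquad \nu_r=\max\{\sqrt{r+1},\ (r+1)/N\}.$$

*For every $\varepsilon$ with $\kappa=L^2/(\mu\varepsilon)\ge1$, every run on a problem from $\mathcal F(L,\mu)$ attains $\Delta_t\le\varepsilon$ within $C\kappa^2\min\{N,\kappa\}$ iterations, where $C$ is an absolute constant.*

**Proof.** By (4), cycle $r$ has at most $\nu_r$ iterations. Note that $\min\{N,\nu_r\}=(r+1)/\nu_r$. Let $R$ be the least index with $\nu_R\ge128\kappa$. Then

$$R+1=\lceil128\kappa\min\{N,128\kappa\}\rceil,\qquad \nu_{2R}\le2\nu_R\le512\kappa .$$

Suppose that the error still exceeds $\varepsilon$ at the end of cycle $2R$. Lemma 2 then applies to each of the cycles $R,\ldots,2R$, with $m\le2(R+1)/\nu_R$. It gives $\Delta_{t'}\ge\Delta_t+\theta\Delta_t^2$, where $\theta=\mu\nu_R/(64L^2(R+1))$.

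By (2), $\theta\Delta_t\le1$, so each of these cycles increases $1/\Delta$ by at least $\theta/2$. The total increase is at least $\mu\nu_R/(128L^2)\ge1/\varepsilon$, a contradiction. Thus $(2R+1)\nu_{2R}\le1024\kappa(R+1)$ iterations suffice. ∎

These tolerances require neither $\mu$ nor $\varepsilon$. The dependence on $N$ entered only through the crude inequality (5). We now show that it cannot be removed.

## 4. LOWER ESTIMATE OF THE NUMBER OF ITERATIONS

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. If $\kappa=L^2/(\mu\varepsilon)\ge\kappa_0$ and $25\log_2\kappa\le N\le\infty$, then $\mathcal F(L,\mu)$ contains a problem of dimension $O(\kappa^3)$ on which, for every tolerance sequence, some run satisfies*

$$\Delta_t>\varepsilon\quad\text{for all}\quad t\le c\,\kappa^2\min\{N,\kappa\}.$$

The idea is as follows. A subgradient $a$ of large norm, of order $\Lambda$, enters the packet and becomes inactive. The method then covers a distance of order $1/\Lambda$ in $M$ small steps, which reduce $f$ by only $O(1/(M\Lambda^2))$. After this move $a$ is so outdated that $-a$ can be a subgradient. Since $a$ is still stored, it first leads the method back to its initial distance from the solution. It then makes the shortest vector small and provokes a full update. This episode can be repeated $M\Lambda^2$ times.

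Two general devices are borrowed: supplying new orthogonal directions [12], and recovering a function from prescribed values and subgradients [13].

Until the final rescaling we put $\mu=1/2000$. Let $\Lambda$ be a sufficiently large integer, assume $N\ge50\log_2\Lambda$, and set

$$M=\big\lfloor\tfrac14\min\{N,\Lambda^2/8\}\big\rfloor,\qquad n=2M+3,\qquad\gamma=4/\Lambda .$$

We begin with the data of one episode. Let $I=\{2,\ldots,M+1\}$ and $J=\{M+4,\ldots,n\}$. Take mutually orthogonal vectors $h_0,\ldots,h_n,e$ with

$$\|h_0\|^2=\|h_1\|^2=\|h_{M+2}\|^2=1,\quad\|h_{M+3}\|^2=4,\quad\|h_j\|^2=1/M\ \ (j\in I\cup J),\quad\|e\|^2=80 .$$

Put $d_j=h_0+\cdots+h_j$ and $p_j=d_j/\|d_j\|^2$. Then $\|d_n\|=3$, and $\|h_j\|\le\|d_{j-1}\|$ for $j\ge1$. The vector that will become outdated is $a=\Lambda h_1-(\Lambda-1)h_{M+2}$. It satisfies

$$\langle a,d_0\rangle=0,\qquad\langle a,d_j\rangle=\Lambda\ \ (1\le j\le M+1),\qquad\langle a,d_j\rangle=1\ \ (j\ge M+2). \tag{6}$$

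Let $\beta=\Lambda/(\|a\|^2-\Lambda)$. Put $b_j=h_0$ for $j\le M+2$ and $b_j=a$ for $j\ge M+3$. Define

$$g_0=h_0,\qquad g_1=h_1+\beta(h_1-h_0),\qquad g_j=\frac{h_j}{\|h_j\|^2}+p_{j-1}-b_j\quad(2\le j\le n),$$

and let $g_{n+1}$ stand for either of the vectors $p_n-a$ and $-a$. All these vectors, as well as $a$, have norm at most $2\Lambda$. By (6),

$$\langle g_j,d_l\rangle=1\quad(j\le l\le n),\qquad\langle g_j,d_{j-1}\rangle=0\quad(2\le j\le n). \tag{7}$$

The episode starts at the point $X=d_{M+2}-2h_{M+3}+e$. We have $\|X\|=10$ and

$$\langle d_j,X\rangle=\|d_j\|^2\quad(j\le M+2),\qquad\langle d_j,X\rangle=-4\quad(j\ge M+3). \tag{8}$$

For $\gamma'\in[0,\gamma]$, let $\alpha_l=\gamma/M$ on $I$, $\alpha_l=\gamma'/M$ on $J$, and $\alpha_l=0$ otherwise. The points and values of the episode are

$$y_j=X-\sum_{l<j}\alpha_ld_l,\qquad F_j=F_0-\frac{9\mu}2\sum_{l<j}\alpha_l^2,\qquad0\le j\le n+1 .$$

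We assume that all $F_j$ lie in $[1/2,3/4]$. Finally, let $q=(F_0+50\mu)X/100$, so that $\|q\|\le1/10$. The pairs $(y_j,g_j)$, $(y_0,a)$ and $(y_0,q)$ are called *prescribed*.

**Lemma 3.** *One can choose $\gamma'$ so that $\|y_j\|\le10=\|y_{n+1}\|$ and $\langle y_i,y_j\rangle\ge0$ for all $i,j$. With this choice, every prescribed pair $(y_i,g)$ satisfies*

$$F_j\ge F_i+\langle g,y_j-y_i\rangle+\frac\mu2\|y_j-y_i\|^2\quad\text{for all }j, \tag{9}$$

$$0\ge F_i-\langle g,y_i\rangle+\frac\mu2\|y_i\|^2 . \tag{10}$$

**Proof.** By (8), steps from $I$ with total multiplier $\tau\in(0,\gamma]$ lead to a point of squared norm at most $100-4\tau+9\tau^2<100$. Steps from $J$ increase the norm, because $\langle y_l,d_l\rangle\le-4$ for $l\in J$. If $\gamma'=\gamma$, then $\langle X,X-y_{n+1}\rangle\le3\gamma-4\gamma<0$, and so $\|y_{n+1}\|>10$. The required $\gamma'$ therefore exists by continuity. The scalar products are nonnegative since $\|y_j-X\|\le6\gamma$.

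To prove (9), let $\tau$ be the sum of the multipliers $\alpha_l$ between $y_i$ and $y_j$. Then

$$2\tau^2\le\|y_j-y_i\|^2\le9\tau^2,\qquad|F_j-F_i|\le9\mu\tau^2/2,\qquad \tau\le2\gamma.$$

For $g=q$, the inequality $\|y_j\|\le\|X\|$ gives $\langle q,y_j-X\rangle\le-\|y_j-X\|^2/400$. This proves (9), because $9\mu/4+\mu/2\le1/400$.

For the other pairs and $j>i$, relations (6) and (7) give $\langle g,y_j-y_i\rangle\le-\tau\le-9\mu\tau^2$, which again suffices.

Let $j<i$. We may assume $i\ge3$, since $y_0=y_1=y_2$. For $1\le l<i$, the bound $\alpha_k\le\gamma\|h_k\|^2$ yields

$$\langle g_i,d_l\rangle\le\frac{\|d_l\|^2}{\|d_{i-1}\|^2}-\langle b_i,d_l\rangle\le-\frac19\sum_{l<k<i}\|h_k\|^2\le-9\mu\sum_{l<k<i}\alpha_k . \tag{11}$$

Multiplying by $\alpha_l$ and summing over $j\le l<i$, we obtain

$$\langle g_i,y_j-y_i\rangle\le-\frac{9\mu}2\Big(\tau^2-\sum_{j\le l<i}\alpha_l^2\Big)=F_j-F_i-\frac{9\mu}2\tau^2 .$$

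This completes the proof of (9).

For $g=q$, relation (10) is an equality. For the other pairs it is enough to show that $\langle g,y_i\rangle\ge1$. We have $\langle a,X\rangle=1$ and

$$\langle g_i,y_i\rangle=\langle g_i,X\rangle+\sum_{l<i}\alpha_l\langle -g_i,d_l\rangle,$$

where every term of the sum is nonnegative by (11). If $i\le M+2$, then $\langle g_i,X\rangle=1$. If $i\ge M+3$, then $\langle g_i,X\rangle\ge-2$, while by (6) and (11) the terms with $l\in I$ contribute at least $\gamma(\Lambda-1)\ge3$. ∎

Next we join the episodes. Put $K=M\Lambda^2$. Take a vector $X_0$ of norm $10$ and subspaces $W_0,\ldots,W_K$ of dimension $n+1$, orthogonal to $X_0$ and to each other. For $k=0,\ldots,K$, place a copy of the episode in $\mathbb RX_k\oplus W_k$ by a linear isometry sending $X$ to $X_k$, and denote its last point by $X_{k+1}$.

The first copy starts with the value $3/4$, and each subsequent copy starts with the last value of its predecessor. One copy lowers the value by at most $9\mu\gamma^2/M=0.072/K$, so all values stay in $[1/2,3/4]$. Let $U_k=\mathbb RX_0\oplus W_0\oplus\cdots\oplus W_k$ and $U=U_K$.

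For a point $y$ of a copy with value $F$, put $\varphi(y)=F-\mu\|y\|^2/2>0$. To each prescribed pair $(y,g)$ assign the affine function $\ell(x)=\varphi(y)+\langle g-\mu y,x-y\rangle$, and define

$$f_0(x)=\frac\mu2\|x\|^2+\max\{0,\ \max_\ell\ell(x)\},\qquad x\in U .$$

**Lemma 4.** *The function $f_0$ takes the assigned values at the points of all copies, and $g\in\partial f_0(y)$ for every prescribed pair $(y,g)$.*

**Proof.** Let $\ell$ belong to copy $k$. We must show that $\ell(y)\le\varphi(y)$ at every point $y$ of every copy. For copy $k$ itself this is (9), and (10) says that $\ell(0)\le0$. Note that $\ell$ depends only on the projection of its argument onto $\mathbb RX_k\oplus W_k\subset U_k$.

Let $y$ belong to a copy $k'>k$. Its projection onto $U_{k'-1}$ is $\lambda X_{k'}$ with $\lambda=\langle y,X_{k'}\rangle/100\in[0,1]$. Inequality (9) for the vector $q$ of that copy reads $\lambda\varphi(X_{k'})\le\varphi(y)$. Since $X_{k'}$ is a point of copy $k'-1$, the argument can be repeated. Thus the projection of $y$ onto $U_k$ is $\lambda'X_{k+1}$, where $\lambda'\in[0,1]$ and $\lambda'\varphi(X_{k+1})\le\varphi(y)$. Hence

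$$\ell(y)\le\lambda'\ell(X_{k+1})\le\lambda'\varphi(X_{k+1})\le\varphi(y).$$

Let $y$ belong to a copy $k'<k$. By the above, the projection of $X_k$ onto $U_{k'}$ is a nonnegative multiple of $X_{k'+1}$, so $\langle y,X_k\rangle\ge0$. The projection of $y$ onto $\mathbb RX_k\oplus W_k$ is therefore $\lambda X_k$ with $\lambda\in[0,1]$, and $\ell(y)\le\lambda\varphi(X_k)\le\varphi(y)$. The last inequality holds because $y$ has no smaller value and no larger norm than $X_k$. ∎

**Proof of Theorem 2.** Let $V$ be a Euclidean space of dimension $\Lambda^6+2$. On $E=U\oplus V$ define

$$f(x,v)=f_0(x)+2\Lambda\|v\|+\frac\mu2\|v\|^2,\qquad x^0=(X_0,0).$$

Then $f_\star=0$, and the subgradients on $\{f\le3/4\}$ have norm at most $5\Lambda$. At a point $(x,0)$ the subdifferential is the product of $\partial f_0(x)$ and the ball of radius $2\Lambda$ in $V$. We construct the run for $t\le T=K\Lambda^2/20\le\Lambda^6$, keeping all iterates in $U$. During this time $V$ always contains a unit vector $w$ orthogonal to the current packet.

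*Null steps.* Suppose that the current point is $X_k$ and that the component of $d$ in $V$ satisfies

$$\|d_V\|\ge\|d\|/2 . \tag{12}$$

For $u\in\partial f_0(X_k)$ with $\|u\|\le1$ and for $0\le\rho\le\Lambda$, the vector

$$g=u-\langle u,d\rangle\frac{d_V}{\|d_V\|^2}+\rho w \tag{13}$$

is orthogonal to $d$. It is a subgradient, since its second term has norm at most $2$. So the point does not move, and Step 2 may return $g$. We use two choices of $\rho$.

- In an *idle step*, $\rho=\Lambda$. Then $d+w/\Lambda$ satisfies the new system (3). Hence $\|d\|^2$ grows by at most $\Lambda^{-2}$, and by Lemma 1 the vector $d$ moves by at most $1/\Lambda$.
- In a *closing step*, $\rho$ is chosen so that $\|g\|=\Lambda$. By Lemma 1, $\|d\|^2$ grows by at least $\Lambda^{-2}$.

Both statements hold whether or not an aggregation occurs. In a cycle with tolerance $\delta$, *waiting* means making idle steps with $u=q$ while $\|d\|^2<\delta^{-2}-\Lambda^{-2}$, and then one closing step. The idle steps cause no full update, and the closing step causes one.

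Every cycle will begin at some $X_k$ with a subgradient of norm $\Lambda$. Cycles with $\delta_r\ge\Lambda$ are then empty. If the next nonempty cycle has tolerance $\delta$, we arrange that the $U$-component of this subgradient is $q$ when $\delta\ge1/5$, and $h_0$ when $\delta<1/5$. Both vectors are taken from copy $k$. This is achieved by the choice of $g^0$, and later by the choice of $u$ in the closing steps.

*A cycle with $1/5\le\delta<\Lambda$* consists of waiting at $X_k$. Before the closing step, all vectors of the packet have $U$-component $q$, and $\|p\|>\delta\ge2\|q\|$. So (12) holds throughout.

*A cycle with $\delta<1/5$* passes through copy $k$ in four stages.

(i) If $N\le\Lambda^2/8$, let $P$ be a multiple of $N$ in $[\Lambda^2/8,\Lambda^2/4]$. Otherwise let $P=1$. Make $P-1$ idle steps with $u=h_0$. All vectors of the packet have $U$-component $h_0$, and $\|d\|^2\le P/\Lambda^2\le1/4$, so (12) holds.

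Then apply (13) with $u=h_0$ and $\rho=0$. The new subgradient is $h_0-p_V/\|p_V\|^2$, and the segment joining it to $p=h_0+p_V$ contains $h_0$. The shortest vector therefore becomes $h_0$.

This subgradient is the first or the second of its block. Stages (ii) and (iii) will add at most $2M+4+12\log_2\Lambda\le N-2$ subgradients, so no aggregation interrupts them.

(ii) Return the subgradients $a,g_1,\ldots,g_n$ in this order. We check by the Criterion that the successive vectors $d$ are

$$h_0+a/\|a\|^2,\quad d_1,\quad\ldots,\quad d_n .$$

Inequalities (3) follow from (6), (7) and the fact that all earlier vectors of the packet have $U$-component $h_0$. The first vector of the list is a positive combination of $h_0$ and $a$, and $d_1$ is a positive combination of $h_0$ and $g_1$. For $j\ge2$,

$$d_j=\big(\|d_{j-1}\|^2-\|h_j\|^2\big)p_{j-1}+\|h_j\|^2g_j+\|h_j\|^2b_j . \tag{14}$$

In each case the vectors being combined lie in $\operatorname{co}G$ and have scalar product $1$ with the result.

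Each returned subgradient is orthogonal to the preceding direction. For $a$ this is (6), for $g_1$ it is the choice of $\beta$, and for the others it is (7). By Lemma 4, these choices are admissible and the iterates follow the points $y_j$.

(iii) Put

$$Q=\min\{\delta^{-2}-\Lambda^{-2},\Lambda^{12}\}\ge24,\qquad m=\lceil\log_2(Q/9)\rceil\le12\log_2\Lambda,\qquad\zeta=(Q/9)^{1/m}\in[\sqrt2,2].$$

Return $m$ times a vector $g=h/\|h\|^2+p-a$, where $h\in V$ is orthogonal to the current packet and $\|h\|^2=(\zeta-1)\|d\|^2$. Since $\langle a,d\rangle=1$, this vector is orthogonal to $d$, and the identity (14), with $h$ and $a$ in place of $h_j$ and $b_j$, shows that $d$ is replaced by $d+h$.

The $U$-component of $g$ lies between $-a$ and $p_n-a$, and its $V$-component has norm less than $1$. Thus $g\in\partial f(X_{k+1},0)$. The first of these iterations arrives at $X_{k+1}$, and the others stay there. At the end $\|d\|^2=Q<\delta^{-2}$, so no full update has occurred in stages (i)–(iii).

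(iv) Wait at $X_{k+1}$. Initially (12) holds, because $\|d_V\|^2=Q-9$. If $Q<\Lambda^{12}$, the closing step is made at once. Otherwise $\|d\|=\Lambda^6$, and up to the instant $T$ the idle steps move $d$ by at most $\Lambda^5$. So (12) persists.

A completed cycle of the second kind takes at least $\max\{P,2M\}\ge\Lambda^2/20$ iterations and uses one copy. Cycles of the first kind use none. The copies therefore suffice up to the instant $T$, and

$$\Delta_t\ge1/2\quad\text{for all}\quad t\le M\Lambda^4/20 .$$

Now let $L,\mu,\varepsilon$ be arbitrary, and take $\Lambda=\lfloor\sqrt{\kappa/150000}\rfloor$. Then $N\ge25\log_2\kappa\ge50\log_2\Lambda$. Replace $f$ by $3\varepsilon f(B\,\cdot)$, where $3\varepsilon B^2=2000\mu$. This rescales the runs and the tolerances. The new function is $\mu$-strongly convex, and the squared norms of its subgradients on the initial Lebesgue set do not exceed $150000\Lambda^2\mu\varepsilon\le L^2$. The error stays at least $3\varepsilon/2$ for $M\Lambda^4/20\ge c\kappa^2\min\{N,\kappa\}$ iterations, and $\dim E=O(\Lambda^6)=O(\kappa^3)$. ∎

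## 5. THE METHOD WITHOUT FULL UPDATES

It was remarked in [3] that full updates may waste useful information. Let us omit them, so that aggregation is the only way to forget. We allow block $k$ to have its own length $N_k$, where $N_1\le N_2\le\cdots\le\infty$, and put $t_k=N_1+\cdots+N_k$.

For differentiable $f$ the run is unique. If all $N_k=1$, then $d^t=d^{t-1}+g^t/\|g^t\|^2$. This is the Fletcher–Reeves method with exact line search, whose convergence was established by Zoutendijk [14]. The example below is related to the slow spiral of that method found by Powell [15].

**Theorem 3.** *Consider the method without full updates and with nondecreasing $N_k$.*

*(a) If $\sum_k1/t_k<\infty$, in particular if the memory is unlimited, then there are a strongly convex $f\in C^\infty(\mathbb R^2)$ and a point $x^0$ for which $\inf_t\Delta_t>0$.*

*(b) If $\sum_k1/t_k=\infty$ and $N_k=O(k^{1/5})$, then for every strongly convex $f$ with locally Lipschitz gradient and every $x^0$, the method stops at $x^\star$ or converges to it.*

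**Proof.** Let $N(t)$ be the length of the block containing the index $t$. The sum of $1/(tN(t))$ over a finite block $k\ge2$ lies between $1/t_k$ and $1/t_{k-1}$. Together with Cauchy's condensation test, this shows that the series

$$\sum_k\frac1{t_k},\qquad\sum_t\frac1{tN(t)},\qquad\sum_j\frac1{N(2^j)} \tag{15}$$

converge or diverge together.

(a) Let $\chi\in C^\infty(\mathbb R)$ be convex, vanish on $(-\infty,1]$, and satisfy $\chi'(2)=1$. For $\eta\in(0,1]$, to be chosen later, put

$$f(x)=\sqrt{\|x\|^2+\eta^2}+\|x\|^2/2+\chi(x_1),\qquad x^0=(2,2).$$

The minimizer is $0$. In the unit disc, $\nabla f(x)$ is a positive multiple of $x$. Its norm there is at most $2$, and it is at least $1/2$ if $\|x\|\ge\eta$.

We have $4\le\|g^0\|\le5$, and the first search line passes at the distance $2/\|g^0\|\in[2/5,1/2]$ from the origin. By induction, each $x^{t+1}$ is the point of the search line nearest to the origin.

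Let $\theta_t$ be the angle between $d^{t-1}$ and $d^t$. By Lemma 1 it is acute, and $d^t$ is turned from $d^{t-1}$ towards $x^t\perp d^{t-1}$. Hence $x^{t+1}$ is obtained from $x^t$ by the same rotation followed by multiplication by $\cos\theta_t$. In particular, all the rotations have the same sense. From $\langle g^t,d^t\rangle=1$ and $\langle d^{t-1},d^t\rangle\ge\|d^{t-1}\|^2$ we get

$$\sin\theta_t\ge\frac1{2\|d^t\|},\qquad\tan\theta_t\le\frac1{\|g^t\|\,\|d^{t-1}\|}. \tag{16}$$

Fix a block, and let $D$ be the last vector $d$ of the preceding block, or $d^0$ for the first block. Consider $d$ after $j$ further iterations within the block. By (3), its component along $D$ is at least $\|D\|$. The accumulated angle $\psi$ is therefore less than $\pi/2$, while $\psi\ge j/(2\|d\|)$ by (16) and the monotonicity of $\|d^t\|$. Thus $\|d\|\sin\psi\ge j/\pi$, and

$$\|d\|^2\ge\|D\|^2+j^2/\pi^2 . \tag{17}$$

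The blocks divide the indices $\lceil t/2\rceil,\ldots,t$ into groups. Either the first and last groups together contain at least $t/4$ indices, or the remaining groups do, and each of the latter has size at least $N(\lceil t/2\rceil)$. Adding the inequalities (17), we obtain

$$\|d^t\|^2\ge\frac{t\min\{t,N(\lceil t/2\rceil)\}}{32\pi^2},\qquad t\ge1 .$$

By (15), $\sum_{t\ge0}\|d^t\|^{-2}\le S$ for a finite $S$ independent of $\eta$.

Take $\eta=\frac25e^{-2S}$. As long as $\|x^t\|\ge\eta$, inequality (16) gives

$$-\log\cos\theta_t\le\tfrac12\tan^2\theta_t\le2\|d^{t-1}\|^{-2}.$$

By induction, $\|x^t\|\ge\|x^1\|e^{-2S}\ge\eta$ for all $t\ge1$, which proves (a).

(b) Suppose that $\Delta_t\ge\Delta>0$ for all $t$. Then $0<c_0\le\|g^t\|\le L$. The constants below may depend on the problem and on the sequence $N_k$, but not on $t$. Strong monotonicity of the gradient and Lemma 1 give

$$\mu s_t^2\le\langle g^t-g^{t+1},x^t-x^{t+1}\rangle\le s_t/\|d^t\|,$$

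so that $s_t\le1/(\mu\|d^t\|)$.

Consider a late block of length $N$, and let $d_0=D$ be the last vector $d$ of the preceding block. Denote the gradients of the block by $g_1,\ldots,g_N$ and its vectors $d$ by $d_1,\ldots,d_N$. By (4) and the growth condition, $N^2/\|D\|\to0$. Hence the gradients of the block differ from each other by $O(N/\|D\|)=o(1/N)$.

Let $u_j$ be the component of $g_j$ orthogonal to $D$. Put $b_j=1-\langle g_j,D\rangle$ and $b_0=0$. We show by induction that

$$\|u_j\|\ge c_0/2,\qquad\tfrac12\le b_j-b_{j-1}\le2,\qquad d_j=D+b_ju_j/\|u_j\|^2 . \tag{18}$$

For $j=1$ this follows from $g_1\perp D$. For $j>1$, the relation $g_j\perp d_{j-1}$ gives

$$b_j-1=b_{j-1}\langle u_j,u_{j-1}\rangle/\|u_{j-1}\|^2 .$$

Thus $|\langle g_j,D\rangle|\le4LN/c_0$, and $\|u_j-g_j\|=o(1/N)$ uniformly in $j$. It follows that $\|u_j\|\ge c_0/2$, that $u_1,\ldots,u_j$ differ by $o(1/N)$, and that $b_j=b_{j-1}+1+o(1)$.

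The vector proposed for $d_j$ in (18) is a nonnegative combination of $D/\|D\|^2$ and $g_j$, because $u_j=g_j+(b_j-1)D/\|D\|^2$. Its scalar product with each of these two vectors is $1$. Its scalar product with $g_i$, $i<j$, is $1-b_i+b_j+o(1)\ge1$. The Criterion now proves (18).

Let $D_k$ and $y_k$ be the last vector $d$ and the last iterate of block $k$. By (2), $\langle u_N,y_k-x^\star\rangle\ge\Delta/2$ for large $k$. So (18) yields, with some $c_1>0$,

$$\|D_k\|^2=\|D_{k-1}\|^2+O(N_k^2),$$

$$\langle D_k,y_k-x^\star\rangle\ge\langle D_{k-1},y_{k-1}-x^\star\rangle-\|D_{k-1}\|\,\|y_k-y_{k-1}\|+c_1N_k .$$

Sum the second relation over the blocks contained in $(T,2T]$. For large $T$ they contain at least $T/2$ indices. By the first relation, all the vectors $D_k$ involved have norm $O(\sqrt{TN(2T)})$. Since the iterates are bounded,

$$T=O\Big(\sqrt{TN(2T)}\,\Big(1+\sum_{T\le t<2T}s_t\Big)\Big).$$

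As $N(2T)=o(T)$, the sum of the steps is at least $c_2\sqrt{T/N(2T)}$ with $c_2>0$. By (2) and the Cauchy–Schwarz inequality,

$$\Delta_T-\Delta_{2T}\ge\frac{\mu c_2^2}{2N(2T)} .$$

Summation over $T=2^j$ shows that the last series in (15) converges, contrary to the assumption. Hence $\Delta_t\to0$, and $x^t\to x^\star$ by (2). ∎

For $N_k=\lceil(\log(k+1))^a\rceil$ with $a\ge0$, the instant $t_k$ has the order $k(\log k)^a$. Convergence on all strongly convex functions with locally Lipschitz gradient therefore holds exactly when $a\le1$.

## 6. CONCLUSIONS

The memory constraint in the method of conjugate subgradients does more than save storage: it protects the method from outdated subgradients. For large $\kappa$ and $N\ge25\log_2\kappa$, the worst-case number of iterations under the best predetermined tolerances has the order $\kappa^2\min\{N,\kappa\}$, whereas $O(\kappa^2)$ iterations suffice for $N=1$. Without full updates, and for nondecreasing block lengths $O(k^{1/5})$, convergence on smooth strongly convex problems is governed by the divergence of $\sum_k1/t_k$.

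These are worst-case statements, and they do not exclude a benefit from memory on particular problems. We have not determined the exact order for $N<25\log_2\kappa$ or in a fixed dimension, nor the nonsmooth counterpart of Theorem 3(b).
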